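# The Cut-Matching Game with Fewer than log n Rounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine, up to a constant in the exponent, how much expansion the cut player can force in a short cut-matching game on $n$ vertices. Forcing connectivity takes $\log\log n+O(1)$ rounds. For large even $n$ and $2\log\log n+10\le T\le\log n$, the best expansion that can be forced in $T$ rounds is $(2\log n/T)^{\Theta(T)}/n$. In particular, $o(\log n)$ rounds can force an expansion of only $n^{-1+o(1)}$. Our matching player takes $O(n\log n)$ time per round. Our cut player is deterministic but computationally unbounded.

**Categories and Subject Descriptors**

F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

**General Terms**

Algorithms, Theory

**Keywords**

bisection width, cut-matching game, single commodity max-flow, sparse cut

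## 1. INTRODUCTION

Khandekar, Rao, and Vazirani [8] showed how to certify the expansion of a graph with a small number of single commodity flows. Their method is now known as the cut-matching game. In each round a cut player names a bisection of $n$ vertices, and a matching player answers with a perfect matching across it. The cut player wants the union of the matchings to expand. In the application to sparsest cut, each round is one max-flow computation. The game has since become a standard tool in routing [4] and expander decomposition [1].

One line of work on the game improves the cut player. The original strategy reaches constant expansion in $O(\log^2 n)$ rounds. Khandekar, Khot, Orecchia, and Vishnoi [7] reach it in $O(\log n)$ rounds, using super-polynomial time. Orecchia, Schulman, Vazirani, and Vishnoi [10] reach expansion $\Omega(\log n)$ in $O(\log^2 n)$ rounds, and Spalding-Jamieson [12] recently reduced this to $O(\log^2 n/\log\log n)$ rounds. A second line improves the matching player, who can hold the expansion after $T$ rounds to $O(T/\sqrt{\log n})$ [10], and the second Laplacian eigenvalue to $O(T\log\log n/\log n)$ [11].

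In this paper we ask what happens if the game is stopped early. How much can be certified with $\sqrt{\log n}$ flows, or with $\log n/\log\log n$ of them? The guarantees for the cut players above do not apply to so few rounds, and the matching players exclude only inverse polylogarithmic expansion. One might expect a gradual trade-off, such as expansion $n^{-O(1/T)}$ in $T$ rounds. This would give a polylogarithmic approximation with $o(\log n)$ flows.

The actual trade-off is quite different. We show that the matching player can always keep some bisection down to $(48\log n/T)^T$ edges. For $T=o(\log n)$ this is $n^{o(1)}$, so the certificate is hardly stronger than a spanning tree. We also show that this bound has the right form once $T\ge2\log\log n+10$. The cut player can gain a fixed power of $(\log n)/T$ per round, rather than just a constant factor. Figure 1 compares these results with earlier ones.

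| Source | Rounds $T$ | Expansion that can be forced |
|---|---|---|
| Khandekar-Rao-Vazirani [8] | $O(\log^2 n)$ | at least $1/2$ |
| Khandekar et al. [7] | $O(\log n)$ | $\Omega(1)$ |
| Orecchia et al. [10] | $O(\log^2 n)$ | $\Omega(\log n)$ |
| Spalding-Jamieson [12] | $O(\log^2 n/\log\log n)$ | $\Omega(\log n)$ |
| Orecchia et al. [10] | any | $O(T/\sqrt{\log n})$ |
| this paper | $T\le\log\log n$ | $0$ |
| this paper | $2\log\log n+10\le T\le\log n$ | $(2\log n/T)^{\Theta(T)}/n$ |

**Figure 1: Bounds on the value of the cut-matching game.**

### 1.1 Related techniques

Our matching player borrows from VLSI layout. It rebalances a decomposition tree in every round, in the manner of Bhatt and Leighton [2]. Lemma 3.1 is a version of the lemma on two strings of pearls used by Leiserson [9].

The cut player is the harder part, and it uses neither a random walk nor an eigenvalue. It relies on a variant of well-linked decompositions [3], obtained from a partition objective in the spirit of Cunningham [5]. Its main step was suggested by the familiar fact that cutting few edges of a complete binary tree can only separate a number of leaves with few nonzero signed binary digits.

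Haeupler, Hübotter, and Ghaffari [6] study a game in which many cuts are played at once. We count every bisection as a round.

## 2. THE SHORT GAME

Let $V$ be a set of $n$ vertices, where $n$ is even, and let $H$ be an initially empty multigraph on $V$. In each round the cut player chooses $S\subset V$ with $|S|=n/2$. The matching player then adds to $H$ a perfect matching between $S$ and $\overline S$.

For $A\subseteq V$, let $\partial(A)$ be the number of edges of $H$ with exactly one end-point in $A$. Let $\partial_U(A)$ be the number of edges between $U\cap A$ and $U\setminus A$. The *expansion* of $H$ is $\phi(H)=\min_{0<|A|\le n/2}\partial(A)/|A|$. Let $\Phi(n,T)$ be the largest expansion that the cut player can guarantee after $T$ rounds. The *imbalance* of $A$ in a given round is $\chi(A)=|A\cap S|-|A\setminus S|$. All logarithms are to base 2.

Our main result is the following.

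**THEOREM 2.1.** *There is a constant $c>0$ such that for all sufficiently large even $n$:*

- *if $1\le T\le\log n$, the matching player can ensure that after $T$ rounds some bisection of $H$ has at most $(48\log n/T)^T$ edges, and hence*
$$\Phi(n,T)\le\frac2n\left(\frac{48\log n}{T}\right)^T;$$
- *if $2\log\log n+10\le T\le\log n$, then*
$$\Phi(n,T)\ge\frac1n\left(\frac{2\log n}{T}\right)^{cT}.$$

*The matching player can be implemented in $O(n\log n)$ time per round.*

A lower limit of order $\log\log n$ on $T$ is necessary in the second part.

**THEOREM 2.2.** *For even $n\ge4$, we have $\Phi(n,T)=0$ if $T\le\log\log n$, and $\Phi(n,T)>0$ if $T\ge\lceil\log\log n\rceil+3$.*

Theorem 2.1 implies that for small fixed $\epsilon>0$ and large $n$, reaching expansion $n^{-1+\epsilon}$ takes $\Theta(\epsilon\log n/\log(1/\epsilon))$ rounds. Its first part holds for every sequence of bisections, so randomization does not help the cut player. Nor does reweighting the matchings or analyzing them differently. Each of them can be routed with congestion 1 in the graph $G=H$, so their routability implies no lower bound on $\phi(G)$ better than $\phi(H)$.

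## 3. THE MATCHING PLAYER

The matching player maintains a linear order on $V$ in which every interval has a small boundary. Fix $0<\alpha\le1$. We call an order *$w$-narrow* if $\partial(I)\le w|I|^\alpha$ for every interval $I$. Initially every order is 1-narrow.

Given the current order and a bisection, call a set *simple* if it has imbalance zero and is a union of at most two intervals. The set $V$ is simple. A round is played as follows.

> REORDER: Starting from $V$, recursively split each simple set of size at least 4 into two simple sets, each with at least a third of its elements. When a set of size 2 is reached, match its two vertices and split it into singletons. Replace the order on $V$ by the left-to-right order of the leaves of the recursion tree.

### 3.1 Analysis of REORDER

We need to know that the splits exist and that the new order is still narrow.

**LEMMA 3.1.** *Every simple set $X$ with $|X|\ge4$ can be partitioned into two simple sets of size at least $|X|/3$.*

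**LEMMA 3.2.** *If the old order is $w$-narrow with $w\ge1$, then the new order is $(24w/\alpha)$-narrow in the new graph.*

After $T$ rounds the order is therefore $(24/\alpha)^T$-narrow. Take $\alpha=T/\log n$, so that $n^\alpha=2^T$. The first half of the order then has boundary at most $(48\log n/T)^T$. This is the first part of Theorem 2.1.

PROOF OF LEMMA 3.1. Let $|X|=2m$, and write $X$ as a disjoint union of intervals $I_1,I_2$ with $|I_1|\ge m\ge|I_2|\ge0$. Let $Y$ consist of the first $m$ elements of $I_1$. We move $Y$ by alternately deleting and inserting one element.

First, $|I_2|$ times, delete the last element of $Y\cap I_1$ and insert the next element of $I_2$. Now $Y\cap I_1$ is a prefix of $I_1$ of length $|I_1|-m$. If it is nonempty, slide it to the other end of $I_1$. At every moment $Y$ and $X\setminus Y$ are unions of at most two intervals, and $|Y|\in\{m-1,m\}$.

The final $Y$ is the complement in $X$ of the initial one, so the two have opposite imbalances. Each move changes $\chi(Y)$ by one, so $\chi(Y)=0$ at some moment. At that moment $|Y|$ is even. Hence either $|Y|=m$, or $m\ge3$ and $|Y|=m-1\ge|X|/3$. □

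PROOF OF LEMMA 3.2. Every node $X$ of the recursion tree has $\partial(X)\le2w|X|^\alpha$ in the new graph. Indeed, a singleton has degree at most $w+1$. Any other node consists of at most two old intervals, and no new edge leaves it.

An interval $I\ne V$ of the new order is the disjoint union of the maximal nodes that it contains. The parent of such a node contains the vertex just before $I$ or the vertex just after $I$. These parents are distinct and fall into two nested sequences.

In either sequence, the largest parent has size at most $3|I|$, since one of its children lies in $I$. The maximal node below the $i$th largest parent thus has size at most $2(2/3)^{i-1}|I|$. Since $1-(2/3)^\alpha\ge\alpha/3$, we obtain
$$\partial(I)\le2w\cdot2\sum_{i\ge1}\bigl(2(2/3)^{i-1}|I|\bigr)^\alpha\le\frac{24w}{\alpha}|I|^\alpha.\qquad\square$$

### 3.2 Running time

The proof of Lemma 3.1 finds a split in $O(|X|)$ time. The recursion has depth $O(\log n)$, so a round takes $O(n\log n)$ time.

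## 4. THE CONNECTIVITY GAME

We now prove Theorem 2.2. Under best play, the sizes of the components are roughly squared in each round.

Suppose that all components have size at most $s$. Their imbalances are integers in $[-s,s]$ with sum zero. The matching player partitions the components into minimal families of total imbalance zero, and matches within each family.

A minimal family has at most $2s$ members. To see this for a family with more than one member, list it by taking a positive member whenever the running sum is at most zero, and a negative member otherwise. The running sums lie in $(-s,s]$, and by minimality they are distinct. The new components therefore have size at most $2s^2$. After $T$ rounds they have size at most $2^{2^T-1}$, which is less than $n$ if $T\le\log\log n$.

We turn to the cut player. After the first round the components are pairs, and from then on all components have even size. In the second round the cut player puts each pair entirely on one side, except for one pair if $n/2$ is odd. Afterwards all components but at most one have size at least 4.

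Suppose that $H$ is disconnected and that all components but at most one have size at least $2m$, where $m\ge2$. If there are at most $m+1$ components, put them in a single group. Otherwise, divide them into groups with between $\lceil(m+1)/2\rceil$ and $m+1$ members. In a group with $g$ members, choose a leader of size at least $2m$ and give it imbalance $2(g-1)$. Give the other members imbalance $-2$. These imbalances are realized by a bisection.

Every new component has imbalance zero, so it contains a leader. If there was one group, $H$ is now connected. Otherwise, every new component contains at least $\lceil(m+1)/2\rceil$ old ones, and we may replace $m$ by $m\lceil(m+1)/2\rceil$. Thus $m\ge4$ after round 3, and $m/2$ is at least squared in each later round. After $\lceil\log\log n\rceil+3$ rounds we have $2m>n$, so there is only one component. □

## 5. THE CUT PLAYER

The cut player begins by making $H$ connected, and we assume from now on that it is. This allows real demands to be played in place of bisections. For a function $b$ on $V$, write $b(A)=\sum_{v\in A}b(v)$.

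**LEMMA 5.1.** *Let $b:V\to[-1,1]$ satisfy $b(V)=0$. In one round the cut player can ensure that $|b(A)|\le4\partial(A)$ for all $A\subseteq V$.*

We call this *playing* $b$.

Our measure of progress is modeled on a graph made of long cables, each of which takes $\theta$ edges to cut. A function $\sigma:V\to[0,1]$ is *$(\theta,Z)$-connected* if every partition $\mathcal P$ of $V$ satisfies
$$\sum_{B\in\m\mathcal P}\partial(B)\ \ge\ \sum_{B\in\mathcal P}\min\{\theta,\sigma(B)\}-Z\theta.\tag{1}$$
This property is preserved when $\sigma$ decreases or edges are added. We call $\sigma(B)$ the *mass* of $B$. A *$(\theta,P,N)$-cable* is a $(\theta,N/P)$-connected function of total mass $N\theta$. Here $\theta$ is its *thickness*, $P$ its *length*, and $N$ its *size*. We may always lower the length.

At most $N/P$ parts of a partition have mass above $P\theta$. So a function of total mass $N\theta$ is a $(\theta,P,N)$-cable provided that
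$$\partial(A)\ge\min\{\theta,\sigma(A)\}\quad\text{whenever }\sigma(A)\le P\theta.\tag{2}$$

Let $D$ be a sufficiently large integer, and set
$$P_0=2^{24},\qquad\Gamma=2^D,\qquad K=2^{D^2},\qquad k=K^{20},\qquad Q=k^D.$$
The strategy uses two procedures, LENGTHEN and THICKEN. Either procedure may discover that $H$ already has a much thicker cable, though a short one. We say that a $(\theta,P,N)$-cable *jumps* if $H$ has a $(\Gamma\theta,P_0,N')$-cable with $N'\ge N/Q^{19}$.

**LEMMA 5.2.** *Suppose $H$ has a $(\theta,P,N)$-cable with $P_0\le P\le Q^{18}$ and $N\ge Q^{40}$. Either it jumps, or in one round the cut player can obtain a $(\theta/4,P^{3/2},N')$-cable with $N'\ge N/Q^{19}$.*

**LEMMA 5.3.** *Suppose $H$ has a $(\theta,Q^{18},N)$-cable with $N\ge Q^{40}$. Either it jumps, or in two rounds the cut player can obtain a $(D\theta/40,Q^{1/20},N')$-cable with $N'\ge N/Q^{19}$.*

**LEMMA 5.4.** *If $H$ has a $(\theta,P,N)$-cable with $P\ge P_0$ and $N>0$, then in one round the cut player can ensure $\phi(H)\ge\theta/32n$.*

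These lemmas give the second part of Theorem 2.1 as follows. Suppose first that $T\le c_0\log n$ for a small constant $c_0$. Put $t=\lfloor T/4\rfloor$ and $D=\lfloor(\log n/300T)^{1/3}\rfloor$. Since $\log Q=20D^3$, we have $n\ge Q^{19t+40}$.

Because $H$ is connected, (2) shows that $\sigma\equiv1$ is a $(1,Q^{18},n)$-cable. We take $t$ steps. In each, we apply Lemma 5.3 if the length is $Q^{18}$ and Lemma 5.2 otherwise, and we cap the new length at $Q^{18}$. The size stays at least $Q^{40}$ throughout.

Let $\ell(P)$ be the least integer $\ell\ge0$ with $P^{(3/2)^\ell}\ge Q^{18}$. Then $\ell(Q^{1/20})=15$ and $\ell(P_0)\le6\log D$. With $\lambda=D^{1/20}$, define the potential
$$\psi=\theta\,(4\lambda)^{-\ell(P)},$$
which starts at 1. LENGTHEN multiplies $\psi$ by $\lambda$. THICKEN multiplies it by $D/(40(4\lambda)^{15})$, and a jump multiplies it by at least $2^D/(4\lambda)^{6\log D}$. Both of these exceed $\lambda$ for large $D$. So the final thickness is at least $\lambda^t$.

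We finish with Lemma 5.4. The number of rounds used is at most $\lceil\log\log n\rceil+3+2t+1\le T$. If $c_0$ is small enough, then $D\ge(\log n/T)^{1/4}$ and $t\ge T/5$, and
$$n\,\phi(H)\ge\frac1{32}\left(\frac{\log n}{T}\right)^{T/400}\ge\left(\frac{2\log n}{T}\right)^{T/1000}.$$
For $c_0\log n<T\le\log n$, we use this bound at $\lfloor c_0\log n\rfloor$ rounds. It gives $n\phi(H)\ge n^{\Omega(1)}$, which suffices because $(2\log n/T)^T\le n^2$.

It remains to prove the four lemmas.

### 5.1 Playing real demands

We use a standard way of rounding a sequence of nonnegative reals whose sum is an integer. Round all prefix sums down, and take differences. This *prefix rounding* preserves the total, rounds each term up or down, and changes the sum over any interval by less than 1.

PROOF OF LEMMA 5.1. List the vertices as $v_1,\dots,v_n$ in preorder along a spanning tree of $H$. The tree paths between consecutive vertices use each edge at most twice. So any set $A$ separates at most $2\partial(A)$ consecutive pairs.

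Apply prefix rounding to the numbers $(1+b(v_i))/2$, and let $S$ consist of the vertices rounded to 1. Then $|S|=n/2$. All prefix sums of $b-\chi$ lie in $[0,2)$, and the last one is zero. Summation by parts gives $|b(A)-\chi(A)|\le4\partial(A)$ in the old graph. At least $|\chi(A)|$ edges of the new matching leave $A$, and the lemma follows. □

### 5.2 Finding blocks or a jump

A set $B$ is *$(\sigma,\theta)$-linked* if $\partial_B(A)\ge\min\{\theta,\sigma(B\cap A),\sigma(B\setminus A)\}$ for all $A$. If $\sigma$ is supported on disjoint $(\sigma,\theta)$-linked sets, each of mass at least $2P\theta$, then (2) holds.

**LEMMA 5.5.** *For any $\sigma\ge0$ and $\theta>0$, every set $U\subseteq V$ has a partition with $\sum_B\partial_U(B)\le2\sum_B\min\{\theta,\sigma(B)\}$ in which every part of mass at least $2\theta$ is $(\sigma,\theta)$-linked.*

PROOF. Choose a partition minimizing $\frac12\sum_B\partial_U(B)-\sum_B\min\{\theta,\sigma(B)\}$. The trivial partition shows that the minimum is at most zero. Now split a part of mass at least $2\theta$ into pieces of masses $x\le y$. Since $y\ge\theta$, the second sum grows by $\min\{\theta,x\}$. By minimality, the split cuts at least that many edges. □

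PROOF OF LEMMA 5.4. Let $\tau=\theta/4$, and apply Lemma 5.5 to $V$ with $(\sigma/4,\tau)$. Put $F=\sum_B\min\{\theta,\sigma(B)\}$. By (1) we have $F-N\theta/P\le F/2$, so $F<N\theta/2$. Hence some part $R$ has $\sigma(R)\ge2\theta$, and it is $(\sigma/4,\tau)$-linked.

Let $\mu$ be the restriction of $\sigma$ to $R$, divided by $\sigma(R)$. Then $\partial(A)\ge\tau\min\{\mu(A),1-\mu(A)\}$ for all $A$. Play $b=\tau(\mu-1/n)$. This is allowed since $\tau\mu\le1$ and $\tau\le n$.

Let $p=|A|/n\le1/2$. If $|\mu(A)-p|\ge p/2$, then Lemma 5.1 gives $\partial(A)\ge\tau p/8$. Otherwise $p/2\le\mu(A)\le3/4$, and $\partial(A)\ge\tau p/2$. In both cases $\partial(A)/|A|\ge\theta/32n$. □

**LEMMA 5.6.** *Let $\sigma$ be $(\theta,Z)$-connected with total mass $N\theta$. Let $L\ge2$ and $N\ge16LZ$. Then*

- *either $H$ has a $(\Gamma\theta,P_0,N')$-cable with $N'\ge N/(64L\Gamma)$,*
- *or $V$ has a partition with $\sum_B\partial(B)\le N\theta/4L$, in which at least a quarter of the mass lies in parts that are $(\sigma/4,\theta/4)$-linked and have mass between $L\theta$ and $64P_0\Gamma L\theta$.*

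PROOF. Put $\epsilon=1/32L$, and apply Lemma 5.5 to $V$ with $(\epsilon\sigma,\Gamma\theta)$. Call a part *heavy* if $\sigma(B)\ge64P_0\Gamma L\theta$, that is, if $\epsilon\sigma(B)\ge2P_0\Gamma\theta$. If the heavy parts hold at least half of the mass, then the restriction of $\epsilon\sigma$ to them is the required cable.

Suppose they do not. The boundaries of the parts sum to at most $2\epsilon N\theta=N\theta/16L$. Refine each part by applying Lemma 5.5 with $(\sigma/4,\theta/4)$, and let $F=\sum_B\min\{\theta,\sigma(B)\}$ for the refined partition. By (1),
$$F-\frac{N\theta}{16L}\le\sum_B\partial(B)\le\frac{N\theta}{16L}+\frac F2.$$
So both $F$ and $\sum_B\partial(B)$ are at most $N\theta/4L$. The refined parts of mass below $L\theta$ have total mass at most $LF\le N\theta/4$. Those inside heavy parts have total mass at most $N\theta/2$. All remaining parts are as required. □

We call the linked parts in the second outcome *blocks of precision $L$*. There are at least $N/(256P_0\Gamma L)$ of them. For a block $R$, let $\mu_R$ be the restriction of $\sigma$ to $R$, divided by $\sigma(R)$. Note that $L\theta\mu_R\le\sigma\le1$.

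Given a set $A$, let the *sign* $s_R$ be 1 if $\mu_R(A)\ge1/2$ and 0 otherwise, and let $e_R=|\mu_R(A)-s_R|$. From now on $\tau=\theta/4$. Linkedness gives $\partial_R(A)\ge\tau\min\{1,Le_R\}$. Since the blocks are disjoint,
$$\sum_R\min\{1,Le_R\}\le\partial(A)/\tau.\tag{3}$$

### 5.3 Analysis of LENGTHEN

This procedure adapts the squaring step of Section 4 to blocks.

> LENGTHEN: Apply Lemma 5.6 with $L=P/16$, and stop if it gives a thicker cable. Let $g=\lfloor L/8\rfloor$. Discard at most half of the blocks so that their number is divisible by $g+1$. Call a $1/(g+1)$ fraction of them positive and the rest negative. Play
> $$b=8\tau\Bigl(g\sum_{R\text{ positive}}\mu_R-\sum_{R\text{ negative}}\mu_R\Bigr),$$
> and output $\sigma'=L\tau\sum_R\mu_R$.

PROOF OF LEMMA 5.2. If the procedure stops early, the cable jumps, since $64L\Gamma\le Q^{19}$. Otherwise, the assumption $N\ge Q^{40}$ guarantees more than $g+1$ blocks, so the discarding is possible. We have $b(V)=0$ and $|b|\le\sigma'\le1$. Also $\sigma'(V)/\tau\ge N/(512P_0\Gamma)\ge N/Q^{19}$.

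We verify (2) for $\sigma'$ with thickness $\tau$ and length $P^{3/2}$. Suppose that $\sigma'(A)\le P^{3/2}\tau$ and $\partial(A)<\tau$. By (3), $\sum_Re_R\le\partial(A)/L\tau<1/L$. If all signs are 0, then $\sigma'(A)=L\tau\sum_Re_R\le\partial(A)$, as required.

Otherwise, let $m_+$ positive and $m_-$ negative blocks have sign 1. Since $P\ge P_0$,
$$1\le m_++m_-\le16\sqrt P+1\le g.$$
Thus $gm_+-m_-$ is a nonzero integer. It follows that $|b(A)|\ge8\tau(1-g/L)\ge7\tau$, which contradicts Lemma 5.1. □

### 5.4 Analysis of THICKEN

We first arrange the blocks in long sequences, called *chains*, along which a set of small boundary changes sign only rarely. Such a set then looks like a few intervals. Balance alone cannot rule it out, because the ends of the intervals can slide until the demands cancel, as in Lemma 3.1.

The first round of THICKEN prevents this sliding. From the matching player's answer we construct two integer weight functions. On sets of small boundary and moderate size, their values have only a few large digits in base $k$. The second round plays one function against the other, in a ratio that no two such values come close to.

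**LEMMA 5.7.** *Under the hypotheses of Lemma 5.3, either the cable jumps, or there are at least $N/Q^{17}$ disjoint chains with the following properties. Each consists of $Q^3$ blocks of precision $Q$. For every $A$, the total number of sign changes between consecutive blocks of the chains is at most $4^D\partial(A)/\tau$.*

PROOF. Let $Z=N/Q^{18}$. By Lemma 5.6 with $L=Q$, either the cable jumps or there are at least $N/Q^2$ blocks. Assume that it does not jump.

We claim that any family of $q\ge N/Q^{17}$ of these blocks contains at least $q/32$ disjoint pairs such that, for every $A$, only $O(\Gamma)\partial(A)/\tau$ pairs have unequal signs.

The function $\tilde\sigma=\theta\sum_R\mu_R$, summed over the family, is at most $\sigma$. So it is $(\theta,Z)$-connected, and its total mass is $q\theta$. As $q\ge512Z$, we may apply Lemma 5.6 to $\tilde\sigma$ with $L=32$. The first outcome would be a jump. We thus get a partition with at most $q\theta/256$ edges between its parts. Call the linked parts provided by the lemma *good*. There are at most $q/32$ of them, they have total mass at least $q\theta/4$, and each has mass $O(\Gamma)\theta$.

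Say that a block $R$ *lives in* a part $B$ if $\mu_R(B)\ge15/16$. If $R$ lives in no part, then some union of parts has $\mu_R$-measure in $[1/16,15/16]$. In that case at least $\tau$ edges inside $R$ join different parts. There are therefore at most $q/64$ such blocks.

Blocks living in other parts contribute at most $q\theta/16$ to the mass of the good parts. Hence at least $q(1/4-1/64-1/16)\ge q/8$ blocks live in good parts. Pairing these within each part gives at least $(q/8-q/32)/2\ge q/32$ pairs.

If a pair living in $B$ has unequal signs, then both $B\cap A$ and $B\setminus A$ have $\tilde\sigma$-mass at least $7\theta/16$. So $\partial_B(A)\ge7\tau/16$. Each good part holds $O(\Gamma)$ pairs, and the claim follows.

Now start with chains of one block each, and repeat the following $h=3\log Q$ times. Apply the claim to the first blocks of the current chains, concatenate the paired chains, and discard the others. At least $N/(Q^2\cdot32^h)=N/Q^{17}$ chains remain at every stage.

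Along a final chain, the sign sequence is a constant plus one term for each concatenation. This term is the indicator of the appended interval, multiplied by the difference between the signs of the paired blocks. So each unequal pair accounts for at most two sign changes. The total is $O(h\Gamma)\partial(A)/\tau\le4^D\partial(A)/\tau$. □

Put $J=D/10$. Call a nonnegative integer *sparse* if it can be written as
$$Qm+\sum_{j=1}^Dd_jk^{j-1}$$
with integers $0\le m\le Q^{1/10}$ and $|d_j|\le kK$, where $|d_j|\le K$ for all but at most $J$ indices $j$.

**LEMMA 5.8.** *There is an integer $a\in[Q,2Q]$ such that $|u-av/Q|>K$ for all sparse $u,v$ with $u+v\ge4Q$.*

PROOF. The number of sparse integers is at most $(Q^{1/10}+1)\,2^D(3K)^Dk^J\le Q^{3/10}$. If a pair $u,v$ rules out some $a$, then $u\le2v+K$, and so $v\ge Q$. The pair then rules out at most $2K+1$ values of $a$. Finally, $(2K+1)Q^{3/5}<Q$. □

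Fix such an $a$. In each chain we lay out $a+Q$ complete $k$-ary trees of height $D$, one after another and each in preorder, with one block per node. This takes at most $6Q^2$ blocks, and we discard the rest of the chain. In each chain, $a$ of the trees are called positive and the other $Q$ negative.

Let $X_j$ be the set of all blocks at height $j$. Thus $X_0$ consists of the leaves and $X_D$ of the roots. Every subtree is an interval of its chain. We order all the blocks by concatenating the chains.

The first demand that we play is
$$b=\tau\Bigl(\sum_{j=1}^D\sum_{R\in X_j}k^j\mu_R-D\sum_{R\in X_0}\mu_R\Bigr).$$
It sums to zero on each tree, and $|b|\le1$. By Lemma 5.1 and the max-flow min-cut theorem, $b$ can afterwards be routed in $H$ with congestion 4. Decompose this flow into paths, and let $\tau f(R,R')$ be the amount sent from a non-leaf block $R$ to a leaf $R'$. The values of $f$ out of a block in $X_j$ sum to $k^j$. The values into a leaf sum to $D$.

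We use $f$ to move weight down from the roots to the leaves. Given nonnegative integer weights $w_j$ on $X_j$, define for $U\in X_{j-1}$
$$y(U)=k^{1-j}\sum_{R\in X_j}w_j(R)\sum_{\text{leaves }R'\text{ of the subtree of }U}f(R,R').$$
Let $w_{j-1}$ be the prefix rounding of $y$. The total of $y$ is $k$ times the total of $w_j$, and $\max y\le D\max w_j$. So if $w_D$ takes values in $\{0,1\}$, all weights are at most $D^D$, and the total of $w_0$ is $Q$ times that of $w_D$.

> THICKEN: Form the chains of Lemma 5.7, stopping if the cable jumps. Lay out the trees, play $b$, and compute $f$. Starting from the indicator of the positive roots, compute leaf weights $w_0^+$. Starting from that of the negative roots, compute $w_0^-$. Play
> $$b'=\tau\sum_{R\in X_0}\Bigl(w_0^+(R)-\frac aQ\,w_0^-(R)\Bigr)\mu_R,$$
> and output $\sigma'=(\tau/K^3)\sum_{R\in X_D}\mu_R$.

The numbers of positive and negative roots are in the ratio $a:Q$, so $b'(V)=0$. Also $|b'|\le1$, since $2D^D\le Q$.

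Below, $\partial$ refers to the graph after both rounds. The earlier inequalities remain valid, since $\partial$ has only grown. Call $A$ *cheap* if $\partial(A)<J\tau$, and let $m(A)$ be the number of roots of sign 1. By (3), a cheap set has $\sum_Re_R<J$.

**LEMMA 5.9.** *Let $A$ be cheap, with $m(A)\le Q^{1/10}$. For either choice of root weights, let $z_j=\sum_{R\in X_j}w_j(R)s_R$. Then $|z_{j-1}-kz_j|\le kK$ for all $1\le j\le D$, and $|z_{j-1}-kz_j|\le K$ for all but at most $J$ values of $j$.*

PROOF. Call a height $j$ *split* if some $R\in X_j$ has $e_R\ge1/Q$. By (3), fewer than $J$ heights are split, and $\sum_{R\in X_j}e_R\le J/Q$ at every other height. Put
$$E_j=\sum_{R\in X_j}\sum_{R'\in X_0}f(R,R')\,|s_R-s_{R'}|.$$

Consider a flow path from $R$ to $R'$ with $s_R\ne s_{R'}$. At least one of three things happens: it starts on the side of $A$ that disagrees with $s_R$, it crosses the boundary of $A$, or it ends on the side that disagrees with $s_{R'}$. Therefore
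$$E_j\le k^j\sum_{R\in X_j}e_R+\frac{4\partial(A)}\tau+D\sum_{R'\in X_0}e_{R'}.$$
Since $k^j\le Q$, this gives $E_j\le(D+5)J$ if $j$ is not split. In all cases it gives $E_j\le(k^j+D+4)J$.

Let $U(R')$ be the ancestor in $X_{j-1}$ of the leaf $R'$. By the definition of $y$,
$$z_{j-1}-kz_j=\sum_{U\in X_{j-1}}\bigl(w_{j-1}(U)-y(U)\bigr)s_U+k^{1-j}\sum_{R\in X_j}\sum_{R'\in X_0}w_j(R)f(R,R')\bigl(s_{U(R')}-s_R\bigr).$$

There are at most $4^DJ$ sign changes. No chain has sign 1 throughout, because each has more than $m(A)$ roots. So the blocks of sign 1 form at most $4^DJ$ intervals. By prefix rounding, the first sum is at most $4^DJ$ in absolute value.

For the second sum, note that at most $4^DJ$ of the subtrees of height $j-1$ contain a sign change. Each has $k^{j-1}$ leaves, and each leaf receives a total of $D$. We conclude that
$$|z_{j-1}-kz_j|\le4^DJ+D^D\bigl(D\,4^DJ+k^{1-j}E_j\bigr).$$
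For large $D$, this is at most $K$ if $j$ is not split, and at most $kK$ otherwise. □

PROOF OF LEMMA 5.3. We first show that no cheap set has $K^2\le m(A)\le Q^{1/10}$. Suppose that $A$ does, and let $u$ and $v$ be the values of $z_0$ for $w_0^+$ and $w_0^-$. We have the identity
$$z_0=Qz_D+\sum_{j=1}^Dk^{j-1}(z_{j-1}-kz_j).$$
By Lemma 5.9, both $u$ and $v$ are sparse, and $u+v\ge Q\,m(A)-4KQ\ge4Q$. Lemma 5.8 now gives
$$\frac{|b'(A)|}\tau\ge\Bigl|u-\frac aQv\Bigr|-2D^D\sum_Re_R>K-2D^DJ>4J.$$
This contradicts Lemma 5.1.

We now verify (2) for $\sigma'$, with thickness $J\tau=D\theta/40$ and length $Q^{1/20}$. Only cheap sets need to be checked. Let $A$ be cheap, with $\sigma'(A)\le Q^{1/20}J\tau$. Then $m(A)\le Q^{1/20}JK^3+J\le Q^{1/10}$, and so $m(A)<K^2$.

If $m(A)=0$, then (3) gives $\sigma'(A)\le\tau\sum_Re_R\le\partial(A)$. If $m(A)\ge1$, then some chain contains both signs, and Lemma 5.7 gives
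$$\partial(A)\ge\frac{\tau}{4^D}\ge\frac{\tau(K^2+J)}{K^3}\ge\sigma'(A).$$
Thus $\sigma'$ is a cable. Its size is $|X_D|/(K^3J)$. Each chain has at least $2Q\ge K^3J$ roots, so the size is at least $N/Q^{17}$. □

This completes the proof of Theorem 2.1.

## 6. CONCLUSIONS

We determined the value of the cut-matching game, up to a constant in the exponent, between $2\log\log n+10$ and $\log n$ rounds. We also located the first round at which the value is positive, up to an additive constant. With $o(\log n)$ rounds the game certifies almost nothing, although over this range the bisection width that can be forced is not bounded by $2^{O(T)}$.

We made no attempt to optimize the exponent, and its correct value remains open. So does the behavior of the game just after connectivity is reached. Our cut player uses the optimal partitions of Lemma 5.5, and we do not know whether its guarantee can be achieved in polynomial time.

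The second round of THICKEN depends in an essential way on the answer to the first. If the cut player may submit many bisections at once, how does the value depend on the number of such batches?
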